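# Nonlinear and Nonideal Sampling: Recovery of Band-Limited Signals From Nonoverlapping Averages at Any Slope Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a finite-energy signal that lies in a known subspace and is sampled in a nonideal manner after a memoryless distortion. The slope of the distortion is continuous and lies between positive constants $L$ and $U$. Dvorkind, Eldar and Matusiak proved that a damped Newton method recovers the signal under a condition that forces $U/L<1/\sin\theta$, where $\theta$ is the angle between the signal and sampling spaces. We remove this restriction for band-limited signals sampled at the Nyquist rate by shifts of a nonnegative pulse no longer than the sampling period. For every value of $U/L$, the sampling map is then a bijection, recovery is stable on bounded sets, and the same algorithm converges superlinearly from every initial point. In this setup we also determine exactly which slope ranges guarantee stability with a constant independent of the signal energy. For integrate-and-dump sampling the condition is $U/L<3+2\sqrt2$. For arbitrary spaces satisfying the direct sum condition, we prove convergence when $U/L<\cot^2(\theta/2)$, and show that no larger bound in terms of $\theta$ is possible.

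**Index Terms**—Average sampling, companding, generalized sampling, Kadec's theorem, Newton's method, nonlinear sampling.

## I. INTRODUCTION

Digital processing of an analog signal relies on being able to undo the effects of the device that acquired it. Two such effects often occur together: the sensor distorts amplitudes, and the converter averages over time instead of reading point values. In this paper we ask how strong the distortion may be before recovery fails.

In two idealized setups, a monotone distortion does no harm to a band-limited signal. If the distorted signal passes through an ideal low-pass filter matched to the input band, uniqueness is a theorem of Beurling, and an iterative recovery method was given by Landau and Miranker [2]. If it is sampled pointwise, the distortion can be inverted sample by sample [3].

The general problem was formulated by Dvorkind, Eldar and Matusiak [1]. Their main theorem shows that a damped Newton method recovers the input, provided that the slope of the distortion is Lipschitz continuous and close to one. The permitted deviation depends on the angle between the signal and sampling spaces. For a band-limited signal and an integrate-and-dump converter at the Nyquist rate, the largest slope may exceed the smallest by less than 30%.

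Later work supplied other algorithms and wider classes of signals. Faktor, Michaeli and Eldar [4] gave sufficient conditions for an iteration built from time-invariant filters. Sun [5] treated localized generators in $L_p$ by means of strictly monotone maps. Sun and Tang [6] proved convergence of Van Cittert iterations for maps whose derivatives are uniformly stable and stay within a cone around a fixed linear operator. The criteria of [5] and [6] make the sampling map globally bi-Lipschitz. On the linear side, Kadec's theorem [7] and average sampling results such as [8] restrict the displacement of the samples or the support of the averaging functions.

Here we show that the slope restriction can be dropped when the input is band-limited and the samples are nonnegative, nonoverlapping averages taken at the Nyquist rate (Theorem 1). We also find the exact slope ranges for which a global bi-Lipschitz bound is guaranteed in this setup (Theorem 3). For integrate-and-dump sampling the guarantee ends at the slope ratio $3+2\sqrt2$. Theorem 1 holds beyond this value, and therefore cannot follow from any criterion that yields such a bound. For arbitrary spaces, we replace the condition of [1] by the best possible condition in terms of the angle (Theorem 2).

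Our approach is to count real zeros. Comparing a band-limited function with a sinusoid in this way goes back to Duffin and Schaeffer [9]. Our comparison functions are of the type used by Levinson [10] at the critical displacement $1/4$, and we use a subharmonic function on sectors, as in the work of Pichorides [11]. These tools are combined with a rescaling argument applied to differences of shifted signals.

Section II fixes notation, and Section III states the problem and the main theorem. Section IV develops the zero counting argument. We use it to prove uniqueness in Section V and an energy bound in Section VI. Convergence is established in Section VII, and uniform stability is characterized in Section VIII. Sections IX and X contain examples and conclusions. Four proofs are deferred to the appendixes.

## II. NOTATIONS AND MATHEMATICAL PRELIMINARIES

Signals belong to the real space $L_2=L_2(\mathbb R)$, and $\|\cdot\|$ is the norm of $L_2$ or $l_2$. The input lies in a closed subspace $\mathcal A$. The sampling functions $\{s_n\}$ form a frame for their closed span $\mathcal S$, and $(S^*x)[n]=\langle s_n,x\rangle$. The range $\mathcal R$ of $S^*$ is closed. With $P_{\mathcal S}$ the orthogonal projection onto $\mathcal S$, we set
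$$\cos\theta=\inf\{\|P_{\mathcal S}f\|:\ f\in\mathcal A,\ \|f\|=1\}.$$
The open upper half-plane is $\mathbb H$. The letter $C$ denotes positive constants that may change from line to line.

### A. Mathematical Safeguards

Throughout, the distortion $m$ is continuously differentiable, $m(0)=0$, and
$$0<L\le m'(u)\le U<\infty,\qquad u\in\mathbb R. \tag{1}$$
We write $\kappa=U/L$ and $\rho=(U-L)/(U+L)$. The sampling map is $F(y)=S^*m(y)$ for $y\in\mathcal A$.

A *weight* is a measurable function $d$ with $L\le d\le U$, and we put $K_df=S^*(df)$. The function $d_{y,v}=\int_0^1m'(v+\tau(y-v))\,d\tau$ is a weight, and
$$F(y)-F(v)=K_{d_{y,v}}(y-v). \tag{2}$$
The linearization of $F$ at $y$ is $J_y=K_{m'(y)}:\mathcal A\to\mathcal R$. Dominated convergence, applied along almost everywhere convergent subsequences, shows that for limits in $L_2$,
$$y_k\to y,\quad v_k\to y,\quad f_k\to f\quad\Longrightarrow\quad K_{d_{y_k,v_k}}f_k\to J_yf. \tag{3}$$

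We also use the method of continuity: if a norm-continuous path of operators is uniformly bounded below and one of them is onto, then all are onto.

### B. Band-Limited Functions

Let $\mathcal B\subset L_2$ consist of the functions with spectrum in $[-\pi,\pi]$. The facts below are standard [12]. Every $f\in\mathcal B$ is entire, tends to zero on the real line, and satisfies
$$|f(x+iY)|\le\|f\|\,e^{\pi|Y|}(1+|Y|)^{-1/2}. \tag{4}$$
Thus a bounded sequence in $\mathcal B$ has a subsequence converging locally uniformly to an element of $\mathcal B$.

Given a real phase $\phi$, define the *envelope* of an entire function $f$ by
$$\zeta_f(z)=e^{i\pi(z-\phi)}\Big(f(z)+\frac i\pi f'(z)\Big).$$
The envelope of $w_1\cos\pi(t-\phi)+w_2\sin\pi(t-\phi)$ is the constant $w_1+iw_2$. If $f$ is real on the real line and $\tau$ is real, then $|f(\tau)|\le|\zeta_f(\tau)|$, and $\zeta_f(\tau)=0$ exactly when $f(\tau)=f'(\tau)=0$.

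For $f\in\mathcal B$, the spectrum of $\zeta_f$ lies in $[0,2\pi]$, so $\int\zeta_f^2\,dt=0$. Together with (4), this gives
$$\|\operatorname{Re}\zeta_f\|=\|\operatorname{Im}\zeta_f\|,\qquad |\zeta_f(x+iY)|\le2\|f\|(1+Y)^{-1/2}\quad(Y\ge0). \tag{5}$$

## III. PROBLEM FORMULATION

We wish to recover $y\in\mathcal A$ from $c=F(y)$. The algorithm of [1, Table I], written in terms of signals, is
$$e_n=F(y_n)-c,\qquad p_n=-J_{y_n}^{-1}e_n,\qquad y_{n+1}=y_n+\alpha_np_n. \tag{6}$$
The step $\alpha_n$ is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ satisfying the Armijo condition [13]
$$\|F(y_n+\alpha p_n)-c\|^2\le(1-\alpha/2)\|e_n\|^2. \tag{7}$$
Theorem 7 of [1] asserts convergence from $y_0=0$ when $\mathcal A\oplus\mathcal S^\perp=L_2$, $m'$ is Lipschitz continuous, and
$$\|1-m'\|_\infty<\frac{1-\sin\theta}{1+\sin\theta}. \tag{8}$$
This condition forces $\sup m'/\inf m'<1/\sin\theta$.

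Our main interest is the following **aperture setup**. The signal space is $\mathcal A=\mathcal B$. The sampling functions are $s_n(t)=s(t-n)$, where $s\in L_2$ is nonzero, nonnegative, and supported in $I_0=[-\frac12,\frac12]$. Integrate-and-dump sampling is the case $s=1_{I_0}$.

Write $I_n=n+I_0$ and $\sigma=\int s(t)\cos\pi t\,dt>0$. The $s_n$ are orthogonal, so $S^*$ has norm $\|s\|$. The Fourier transform of $s$ has real part at least $\sigma$ on $[-\pi,\pi]$. By Shannon's theorem, $S^*$ therefore maps $\mathcal B$ onto $l_2$, with
$$\|S^*f\|\ge\sigma\|f\|,\qquad f\in\mathcal B. \tag{9}$$
In particular, the direct sum condition holds.

**Theorem 1:** In the aperture setup, let $m$ satisfy the assumptions of Section II-A, with any value of $U/L$. Then:

a) $F$ is a bijection from $\mathcal B$ onto $l_2$.

b) For every $D>0$ there is a constant $C_D$ such that $\|y-v\|\le C_D\|F(y)-F(v)\|$ whenever $y,v\in\mathcal B$ and $\|F(y)\|,\|F(v)\|\le D$.

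c) For every $c\in l_2$ and $y_0\in\mathcal B$, the iterations (6), (7) are well defined and converge in $L_2$ to $F^{-1}(c)$. The convergence is superlinear, and it is quadratic if $m'$ is Lipschitz continuous.

The proof is completed in Section VII. Sections IV–VI concern the aperture setup only.

## IV. LINEARIZATION AND ZERO COUNTING

Since $s$ has compact support, $(K_dg)[n]=\int s(t-n)d(t)g(t)\,dt$ makes sense for every continuous $g$. If these samples alternate in sign, then $g$ must oscillate. We will show that, for suitable $g$, this oscillation accounts for all of its zeros.

For $|\gamma|<\frac12$, let
$$b_\gamma(z)=\frac{\pi}{\Gamma(\frac12-\gamma+z)\,\Gamma(\frac12-\gamma-z)}.$$
This entire function is even and real on the real line. Its zeros are simple and lie at $\pm(k+\frac12-\gamma)$, $k=0,1,\dots$. The reflection formula and Stirling's formula give, uniformly in $\gamma$,
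$$b_\gamma(z)=z^{2\gamma}\cos\pi(z+\gamma)\,\big(1+O(1/|z|)\big),\qquad \operatorname{Re}z\ge0,\ |z|\ge2. \tag{10}$$
Hence, for $|\phi|<\frac12$, $|n|\ge3$ and $t\in I_n$,
$$b_\gamma(t-\phi)=|n|^{2\gamma}\big[\cos\pi(t-\phi\pm\gamma)+O(1/|n|)\big], \tag{11}$$
where $\pm$ is the sign of $n$.

**Lemma 1:** Let $0<\gamma<\frac12$, $|\phi|<\frac12$ and $a>0$. Let $g(z)=ab_\gamma(z-\phi)+h(z)$, where $h$ is entire, real on the real line, and $|h(z)|\le Ce^{\pi|\operatorname{Im}z|}$. If $(-1)^n(K_dg)[n]>0$ for some weight $d$ and all $n$, then every zero of $g$ is real and simple.

*Proof:* See Appendix I. □

To find functions with alternating samples, define the continuous function
$$\mu(\psi)=\inf_d\int d(t)s(t)\cos\pi(t-\psi)\,dt,$$
with the infimum taken over all weights. For every $d$, the $n$th sample of $\cos\pi(t-\psi)$, multiplied by $(-1)^n$, is at least $\mu(\psi)$.

Call $(\phi,\gamma)$ *admissible* if $|\phi|<\frac12$, $0<\gamma<\frac12$, and both $\mu(\phi+\gamma)$ and $\mu(\phi-\gamma)$ are positive. Since $\mu(0)=L\sigma>0$, the pair $(0,\gamma)$ is admissible for small $\gamma$, however large $\kappa$ is.

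For an admissible pair there is a function $\beta(t)=a_1b_\gamma(t-\phi)+a_2\cos\pi t$, with $a_1,a_2>0$, such that
$$(-1)^n(K_d\beta)[n]\ge(1+|n|)^{2\gamma}\quad\text{for all }n\text{ and all weights }d. \tag{12}$$
Indeed, by (11), a large $a_1$ gives (12) for all large $|n|$, uniformly in $d$. A large $a_2$ then takes care of the remaining indices, because $\mu(0)>0$.

For a sequence $c$, put $c^\sharp(\tau)=\sup_n|c[n]|(1+|n-\tau|)^{-2\gamma}$. Bounding the supremum of the $q$th powers by their sum yields
$$\int c^\sharp(\tau)^q\,d\tau\le C\|c\|^q\qquad\text{if }q\ge2\text{ and }2\gamma q>1. \tag{13}$$

The next lemma confines the envelope to a double cone, up to an error controlled by the samples.

**Lemma 2:** Let $(\phi,\gamma)$ be admissible. There is a constant $C$ such that, for all $f\in\mathcal B$, all weights $d$ and all real $\tau$,
$$|\operatorname{Re}\zeta_f(\tau)|\le\cot(\pi\gamma)\,|\operatorname{Im}\zeta_f(\tau)|+C\,(K_df)^\sharp(\tau). \tag{14}$$

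*Proof:* After an integer shift of $f$ and $d$, and a change of sign of $f$, we may assume that $\tau\in I_0$ and $\operatorname{Re}\zeta_f(\tau)\ge0$. Let $c=K_df$ and take $r>2c^\sharp(\tau)$. Then $|c[n]|<r(1+|n|)^{2\gamma}$ for all $n$. Set $w_1+iw_2=\zeta_f(\tau)-r\zeta_\beta(\tau)$ and
$$g(t)=r\beta(t)-f(t)+w_1\cos\pi(t-\phi)+w_2\sin\pi(t-\phi).$$
Then $\zeta_g(\tau)=0$, so $g$ has a multiple zero at $\tau$.

Suppose that $w_1\ge\cot(\pi\gamma)|w_2|$. The sinusoid in $g$ is then a nonnegative combination of the two functions $\cos\pi(t-\phi\pm\gamma)$. Admissibility and (12) give $(-1)^n(K_dg)[n]>0$ for all $n$, which contradicts Lemma 1.

Thus $w_1<\cot(\pi\gamma)|w_2|$. Since $\zeta_\beta$ is bounded on $I_0$, letting $r$ decrease to $2c^\sharp(\tau)$ proves (14). □

## V. UNIQUENESS

We start with a classical consequence of Harnack's inequality.

**Lemma 3:** Let $W$ be analytic in $\mathbb H$ and take no nonzero real value. If $YW(iY)\to0$ as $Y\to\infty$, then $W\equiv0$.

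*Proof:* If $W$ is constant, it is zero. Otherwise $W$ is an open map, so it takes no real value at all. Then $|\operatorname{Im}W|$ is positive and harmonic. Harnack's inequality gives $|\operatorname{Im}W(iY)|\ge|\operatorname{Im}W(i)|/Y$ for $Y\ge1$, a contradiction. □

Signals in $\mathcal B$ decay, so every weight $d_{y,v}$ tends to $m_0=m'(0)$ at infinity. This suffices for uniqueness.

**Proposition 1:** If a weight $d$ tends to $m_0$ as $|t|\to\infty$, then $K_d$ is injective on $\mathcal B$.

*Proof:* Write $\int s(t)e^{i\pi t}dt=\sigma_1e^{i\pi\phi}$, with $\sigma_1>0$ and $|\phi|<\frac12$. By (11), the $n$th sample of $b_{1/3}(t-\phi)$ under $K_d$ is
$$(-1)^n|n|^{2/3}\big(m_0\sigma_1\cos(\pi/3)+o(1)\big),\qquad |n|\to\infty.$$
For large $a$, the function $g(t)=b_{1/3}(t-\phi)+a\cos\pi t$ therefore satisfies $(-1)^n(K_dg)[n]>0$ for all $n$.

Let $f\in\mathcal B$ and $K_df=0$. Lemma 1 applies to $g-\lambda f$ for every real $\lambda$. Hence $W=f/g$ is analytic in $\mathbb H$ and takes no nonzero real value. By (4) and (10), $W(iY)=O(Y^{-7/6})$. Lemma 3 gives $f=0$. □

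We now make this conclusion uniform on bounded sets. Fix $u_0>0$ such that $\|s\|\,|m'(u)-m_0|\le m_0\sigma/2$ for $|u|\le u_0$. For $y,v,f\in\mathcal B$, let $d=d_{y,v}$ and $E=\{t:\max(|y(t)|,|v(t)|)>u_0\}$. By (9),
$$m_0\sigma\|f\|\le\|K_df\|+\|s\|\,\|(d-m_0)f\|.$$
Splitting the last norm between $E$ and its complement gives
$$\tfrac12m_0\sigma\|f\|\le\|K_{d_{y,v}}f\|+U\|s\|\,|E|^{1/2}\|f\|_\infty. \tag{15}$$

**Proposition 2:** For every $R>0$ there is $\eta_R>0$ such that $\|K_{d_{y,v}}f\|\ge\eta_R\|f\|$ for all $y,v,f\in\mathcal B$ with $\|y\|,\|v\|\le R$. Moreover, every $J_y$ maps $\mathcal B$ onto $l_2$.

*Proof:* Suppose that $\|y_k\|,\|v_k\|\le R$, $\|f_k\|=1$ and $K_{d_{y_k,v_k}}f_k\to0$. The corresponding sets $E$ have measure at most $2R^2/u_0^2$, so (15) gives $\liminf\|f_k\|_\infty>0$. Shift each triple by an integer so that $|f_k|$ attains its maximum in $I_0$.

Along a subsequence, $y_k,v_k,f_k$ converge locally uniformly to $y,v,f\in\mathcal B$, with $f\ne0$. Each sample passes to the limit, so $K_{d_{y,v}}f=0$. This contradicts Proposition 1.

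Since $y$ is bounded, the path $J_{\tau y}$, $0\le\tau\le1$, is norm continuous. It is uniformly bounded below, and $J_0=m_0S^*$ is onto. Hence $J_y$ is onto. □

## VI. THE ENVELOPE POINT OF VIEW

A descent method controls the samples of its iterates. To use Proposition 2, we must also control their energy.

**Proposition 3:** For every $D>0$ there is $R>0$ such that $y\in\mathcal B$ and $\|F(y)\|\le D$ imply $\|y\|\le R$.

The idea is to apply Lemma 2 both to $y$ and to its differences with its own shifts. Fix an admissible pair $(0,\gamma)$ and a number $q\ge2$ with $2\gamma q>1$. Define
$$\Phi(w)=\operatorname{Re}\big((\pm w)^q\big)\quad\text{if }|\arg(\pm w)|<\frac{\pi}{2q},$$
and $\Phi(w)=0$ elsewhere. This function is continuous, nonnegative, subharmonic, and positively homogeneous of degree $q$. It is positive at every nonzero real point.

Since $\pi/(2q)<\pi\gamma$, we have $|w|\le C(|\operatorname{Re}w|-\cot(\pi\gamma)|\operatorname{Im}w|)$ wherever $\Phi(w)>0$. Lemma 2 therefore gives
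$$\Phi(\zeta_f(t))\le C\,(K_df)^\sharp(t)^q,\qquad t\in\mathbb R. \tag{16}$$

Let $y\in\mathcal B$, $c=F(y)$ and $\zeta=\zeta_y$. Let $V$ be the Poisson integral of $(c^\sharp)^q$ in $\mathbb H$. By (13),
$$V(x+iY)\le C\|c\|^q/Y,\qquad\int V(x+i)\,dx\le C\|c\|^q. \tag{17}$$

By (2), $c=K_{d_{y,0}}y$. Also by (2), for each integer $j$ the function $f=y(\cdot+2j)-y$ satisfies $K_df=c[\cdot+2j]-c$ for some weight $d$. Its envelope is $\zeta(\cdot+2j)-\zeta$.

For $f\in\mathcal B$, the function $\Phi(\zeta_f)$ is bounded and subharmonic in $\mathbb H$, and continuous up to the boundary. It is thus majorized by the Poisson integral of its boundary values. Applying (16) to the two choices of $f$ above, we obtain, for $z\in\mathbb H$ and $j\in\mathbb Z$,
$$\Phi(\zeta(z))\le C_1V(z),\qquad\Phi\big(\zeta(z+2j)-\zeta(z)\big)\le C_1\big(V(z)+V(z+2j)\big), \tag{18}$$
where $C_1$ is independent of $y$ and $j$. Finally, set
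$$Q=\sup_{x\in\mathbb R,\ Y\ge0}(1+Y)|\zeta(x+iY)|^q,$$
which is finite by (5).

**Lemma 4:** For every $\epsilon>0$ there is $C_\epsilon$, independent of $y$, such that for all $x\in\mathbb R$ and $Y\ge0$,
$$(1+Y)|\zeta(x+iY)|^q\le\epsilon Q+C_\epsilon(1+Y)\,V\big(x+i(1+Y)\big). \tag{19}$$

*Proof:* See Appendix II. □

*Proof of Proposition 3:* Take $\epsilon=\frac12$ in (19) and use (17). This gives $Q\le C_2D^q$, with $C_2$ independent of $y$. In particular, $\|y\|_\infty^q\le C_2D^q$.

Next choose $\epsilon$ so that $\epsilon C_2D^q\le u_0^q/2$, and take $Y=0$ in (19). At every point of $E=\{x:|y(x)|>u_0\}$ we get $C_\epsilon V(x+i)\ge u_0^q/2$. By (17), the measure of $E$ is bounded independently of $y$. Inequality (15), with $v=0$ and $f=y$, now bounds $\|y\|$. □

## VII. CONVERGENCE OF THE NEWTON ITERATIONS

The following result holds for arbitrary $\mathcal A$ and $\mathcal S$. The analysis in [1, Appendix IV] bounds the norm of multiplication by $m'(y)-m'(v)$ by a multiple of $\|y-v\|$. That norm is an $L_\infty$ norm, so such a bound is not available in every subspace. We use only (3).

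**Proposition 4:** Assume that each $J_y:\mathcal A\to\mathcal R$ is bijective, with $\|J_y^{-1}\|$ bounded on bounded subsets of $\mathcal A$. Assume also that the sets $\{y\in\mathcal A:\|F(y)\|\le D\}$ are bounded. Then, for every $c\in\mathcal R$ and $y_0\in\mathcal A$, the iterations (6), (7) are well defined and converge to a solution of $F(y)=c$.

*Proof:* If some $e_n=0$, the iterations remain at a solution. Otherwise, (2) and (3) give $F(y_n+\alpha p_n)-c=(1-\alpha)e_n+o(\alpha)$ as $\alpha\to0$. Hence (7) holds for small $\alpha$, and
$$\|e_{n+1}\|\le(1-\alpha_n/4)\|e_n\|. \tag{20}$$
The residuals are bounded, so the iterates are bounded and $\|J_{y_n}^{-1}\|\le C$. Consequently,
$$\|y_{n+1}-y_n\|\le C\alpha_n\|e_n\|\le4C\big(\|e_n\|-\|e_{n+1}\|\big).$$
Thus $y_n$ converges to some $y_*$, and $e_n\to e_*=F(y_*)-c$. Put $p_*=-J_{y_*}^{-1}e_*$. By (3), $J_{y_n}(p_n-p_*)=-e_n-J_{y_n}p_*\to0$, so $p_n\to p_*$.

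Suppose that $e_*\ne0$. Then (20) forces $\alpha_n\to0$, so the step $2\alpha_n$ is rejected for all large $n$. However, (2) and (3) give
$$F(y_n+2\alpha_np_n)-c=(1-2\alpha_n)e_n+o(\alpha_n),\qquad n\to\infty.$$
Since $\|e_n\|\ge\|e_*\|>0$, this step satisfies (7) for large $n$, a contradiction. □

*Proof of Theorem 1:* Injectivity and part b) follow from (2) and Propositions 2 and 3. These propositions also verify the assumptions of Proposition 4. The iterations therefore converge to a solution for every $c\in l_2$, which also proves that $F$ is onto.

It remains to find the rate. Let $\omega$ be the modulus of continuity of $m'$ on a compact interval containing the values of all $y_n$ and $y_n+p_n$. Since $\|p_n\|_\infty\le\|p_n\|\le C\|e_n\|$,
$$\|F(y_n+p_n)-c\|\le\|s\|\,\omega(\|p_n\|)\,\|p_n\|=o(\|e_n\|).$$
Hence $\alpha_n=1$ for large $n$, and $\|e_{n+1}\|=o(\|e_n\|)$. If $m'$ is Lipschitz continuous, then $\|e_{n+1}\|=O(\|e_n\|^2)$. By part b) and the Lipschitz continuity of $F$, the errors $\|y_n-F^{-1}(c)\|$ are comparable to $\|e_n\|$. □

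For arbitrary spaces a slope restriction is unavoidable, and we now give its optimal form. Call $F$ *uniformly stable* if $\|F(y)-F(v)\|\ge\eta\|y-v\|$ for some $\eta>0$ and all $y,v\in\mathcal A$.

**Theorem 2:** a) Assume that $\mathcal A\oplus\mathcal S^\perp=L_2$ and
$$\rho<\cos\theta,\qquad\text{equivalently}\qquad\kappa<\cot^2(\theta/2). \tag{21}$$
Then $F$ is uniformly stable, and (6), (7) converge to the true input from every $y_0\in\mathcal A$.

b) Let $m$ be any distortion with $L=\inf m'<U=\sup m'$, and let $\epsilon>0$. There are shift-invariant spaces with $\mathcal A\oplus\mathcal S^\perp=L_2$ and $\cos\theta>\rho-\epsilon$ for which two different inputs have the same samples.

Before the proof, note that (8) implies (21), since $(1-\sin\theta)/(1+\sin\theta)\le\cos\theta$. Lipschitz continuity of $m'$ is no longer assumed. The estimate behind part a) is an elementary perturbation bound, close in spirit to those of [5] and [6].

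*Proof:* Put $\bar m=(U+L)/2$. Every weight satisfies $|d-\bar m|\le\rho\bar m$, so for $f\in\mathcal A$,
$$\|P_{\mathcal S}(df)\|\ge\bar m\|P_{\mathcal S}f\|-\|(d-\bar m)f\|\ge\bar m(\cos\theta-\rho)\|f\|.$$
By the frame inequality, the operators $K_d$ have a common positive lower bound. Uniform stability follows from (2).

The direct sum condition makes $K_{\bar m}$ map $\mathcal A$ onto $\mathcal R$. The method of continuity extends this to every $K_d$. Proposition 4 now proves part a). Part b) is proved in Appendix III. □

## VIII. UNIFORM STABILITY

We return to the aperture setup and ask when $C_D$ in Theorem 1 can be taken independent of $D$. Consider the set
$$\mathcal Z=\Big\{\int d(t)s(t)e^{i\pi t}\,dt:\ d\text{ a weight}\Big\}.$$
It is convex and compact, and it lies in the open right half-plane. The arguments of its points fill an interval $[\pi\phi_-,\pi\phi_+]$. The number $\Delta=\phi_+-\phi_-$ depends only on $s$ and $\kappa$.

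**Theorem 3:** In the aperture setup:

a) If $\Delta<\frac12$, then $F$ is uniformly stable for every $m$ satisfying (1), with a constant depending only on $s$, $L$ and $U$.

b) If $\Delta\ge\frac12$, there is a smooth $m$ satisfying (1), with $m'$ Lipschitz continuous, for which $F$ is not uniformly stable.

This is a counterpart of Kadec's theorem, in which the phase of an average plays the role of the position of a sample.

*Proof:* Let $\Delta<\frac12$. Put $\phi=(\phi_++\phi_-)/2$ and choose $\frac14<\gamma<\frac{1-\Delta}2$. For $w\in\mathcal Z$, the argument of $we^{-i\pi(\phi\pm\gamma)}$ has modulus at most $\pi(\Delta/2+\gamma)<\pi/2$. Hence $(\phi,\gamma)$ is admissible.

Take $L_2$ norms in (14), and use (13) with $q=2$ together with (5). For every weight $d$ and $f\in\mathcal B$,
$$(1-\cot\pi\gamma)\,\|\operatorname{Re}\zeta_f\|\le C\|K_df\|.$$
Here $\cot\pi\gamma<1$ and $\|f\|\le\sqrt2\,\|\operatorname{Re}\zeta_f\|$, so part a) follows from (2). Part b) is proved in Appendix IV. □

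**Corollary 1:** If $s$ is even, uniform stability holds for all $m$ satisfying (1) if and only if
$$\kappa<\frac{\int_{-1/2}^{1/4}s(t)\sin\pi(\frac14-t)\,dt}{\int_{1/4}^{1/2}s(t)\sin\pi(t-\frac14)\,dt}, \tag{22}$$
where the ratio is infinite if its denominator vanishes. For $s=1_{I_0}$, the condition is $\kappa<3+2\sqrt2$.

*Proof:* By symmetry $\phi_-=-\phi_+$, so $\Delta<\frac12$ is equivalent to $\mu(-\frac14)>0$. The infimum defining $\mu(-\frac14)$ is attained by $d=L$ for $t<\frac14$ and $d=U$ for $t>\frac14$. This gives (22). For $s=1_{I_0}$, the ratio is $(1+1/\sqrt2)/(1-1/\sqrt2)$. □

## IX. PRACTICAL CONSIDERATIONS

For integrate-and-dump sampling of $\mathcal B$ we have $\cos\theta=2/\pi$. The results compare as follows.

| Result | Slope ratio covered | Conclusion |
|---|---|---|
| [1, Theorem 7] | $\kappa<(1-4/\pi^2)^{-1/2}\approx1.30$ | convergence |
| Theorem 2 | $\kappa<(\pi+2)/(\pi-2)\approx4.50$ | convergence and uniform stability |
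| Corollary 1 | $\kappa<3+2\sqrt2\approx5.83$, sharp | uniform stability |
| Theorem 1 | every $\kappa$ | convergence and stability on bounded sets |

Saturating curves violate (1) at large amplitudes. Suppose that the input is known to take values in $[-a,a]$, and that $m'$ is continuous and positive there. Extending $m$ by its tangent lines at $\pm a$ leaves the samples unchanged, and Theorem 1 applies to the extended curve. This covers the arctangent and $\mu$-law curves.

A first-order RC prefilter also reduces to the aperture setup. Its sampling function is $e^{t/T}$ for $t\le\frac12$, and zero afterwards. If $\tilde c$ denotes its samples, then $\tilde c[n]-e^{-1/T}\tilde c[n-1]$ are the samples for $s(t)=e^{t/T}1_{I_0}(t)$.

Theorem 1 also allows noise. If the data are $F(y)+e$ with $e\in l_2$, the algorithm converges to a signal within $C_D\|e\|$ of $y$, where $D=\|F(y)\|+\|e\|$.

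## X. CONCLUSION

For band-limited signals and nonnegative, nonoverlapping averages at the Nyquist rate, we proved that the damped Newton method recovers the input at every slope ratio. We also found the exact threshold for uniform stability in this setup, and the optimal angle condition for arbitrary spaces. The constants $C_D$ come from compactness arguments and are not explicit. Estimating their growth, and treating general overlapping or sign-changing sampling functions, are left for future work.

## APPENDIX I
## PROOF OF LEMMA 1

For a large integer $N$, consider the square $|\operatorname{Re}z-\phi|\le N$, $|\operatorname{Im}z|\le N$. Its boundary stays a fixed distance from the zeros of $b_\gamma(z-\phi)$. By (10) and evenness,
$$|b_\gamma(z-\phi)|\ge C^{-1}N^{2\gamma}e^{\pi|\operatorname{Im}z|}$$
on the boundary. Hence $a|b_\gamma(z-\phi)|>|h(z)|$ there. By Rouché's theorem, $g$ has exactly $2N$ zeros in the square, counted with multiplicity. The same inequality and (10) show that $g(\phi\pm N)$ has sign $(-1)^N$.

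Since $d(t)s(t-n)\ge0$, each $I_n$ contains a point $t_n$ with $(-1)^ng(t_n)>0$. The function $g$ thus alternates in sign at the $2N+1$ points
$$\phi-N<t_{-N+1}<\dots<t_{N-1}<\phi+N.$$
This gives $2N$ distinct real zeros, which must be all the zeros in the square. Letting $N\to\infty$ completes the proof. □

## APPENDIX II
## PROOF OF LEMMA 4

Suppose that the lemma fails for some $\epsilon>0$. For each $k$ there are then $\zeta_k$, $V_k$, $Q_k$ and a point $x_k+iY_k$ that violate (19) with $C_\epsilon=k$. Necessarily $Q_k>0$. Divide $\zeta_k$ by $Q_k^{1/q}$ and $V_k$ by $Q_k$. By homogeneity, (18) is preserved, and now
$$(1+Y)|\zeta_k(x+iY)|^q\le1\qquad(x\in\mathbb R,\ Y\ge0),$$
$$(1+Y_k)|\zeta_k(x_k+iY_k)|^q>\epsilon,\qquad(1+Y_k)V_k\big(x_k+i(1+Y_k)\big)<1/k.$$

Let $j_k=\lceil1+Y_k\rceil$, and define
$$Z_k(z)=j_k^{1/q}\zeta_k(x_k+j_kz),\qquad H_k(z)=j_kV_k(x_k+j_kz).$$
Then $|Z_k(z)|^q\le1/\operatorname{Im}z$ in $\mathbb H$, and $|Z_k(iY_k/j_k)|^q>\epsilon$. Along a subsequence, $Z_k$ converges locally uniformly in $\mathbb H$ to an analytic function $Z$ with $|Z(z)|^q\le1/\operatorname{Im}z$.

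We first show that $Z\not\equiv0$. If $Y_k\ge1$ infinitely often, the corresponding numbers $Y_k/j_k$ lie in $[\frac13,1]$, and the claim follows. Otherwise $j_k\le2$ for large $k$. The function $\zeta_k$ has spectrum in $[0,2\pi]$ and modulus at most one on the real line, so $|\zeta_k(z)|\le e^{2\pi|\operatorname{Im}z|}$ in the whole plane. A further subsequence of $Z_k$ then converges locally uniformly in $\mathbb C$. Its limit is entire and is nonzero at some point of the segment $[0,i]$. Hence $Z\not\equiv0$ in this case too.

Each $H_k$ is nonnegative and harmonic, and it is at most $2/k$ at the point $i(1+Y_k)/j_k\in[i/2,i]$. By Harnack's inequality, $H_k\to0$ locally uniformly in $\mathbb H$. Apply (18) with $j=j_k$ and pass to the limit. With $W(z)=Z(z+2)-Z(z)$, we obtain
$$\Phi(Z(z))=\Phi(W(z))=0,\qquad z\in\mathbb H.$$
Thus neither $Z$ nor $W$ takes a nonzero real value.

Cauchy's estimate gives $|Z'(z)|\le C(\operatorname{Im}z)^{-1-1/q}$, so $W(iY)=O(Y^{-1-1/q})$. By Lemma 3, $W\equiv0$.

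Therefore $Z$ has period two, and it tends to zero uniformly as $\operatorname{Im}z\to\infty$. It is then an analytic function of $e^{i\pi z}$ that vanishes at the origin, so $Z(iY)=O(e^{-\pi Y})$. A second application of Lemma 3 gives $Z\equiv0$, a contradiction. □

## APPENDIX III
## PROOF OF THEOREM 2, PART b)

Choose amplitudes $u_i\ne v_i$, $i=1,2$, whose chord slopes $k_i=(m(u_i)-m(v_i))/(u_i-v_i)$ satisfy
$$\frac{k_2-k_1}{k_2+k_1}>\max(\rho-\epsilon,0).$$
Choose disjoint intervals $E_1,E_2,E_3\subset[0,1]$ of positive length such that $k_i(u_i-v_i)^2|E_i|$ has the same value for $i=1,2$. Let $y=u_i$ and $v=v_i$ on $E_i$ for $i=1,2$. Let both signals equal $\Lambda$ on $E_3$ and vanish elsewhere.

Put $f=y-v$ and $w=m(y)-m(v)$, which do not depend on $\Lambda$. Direct calculation gives
$$\frac{\langle f,w\rangle^2}{\|f\|^2\|w\|^2}=\frac{4k_1k_2}{(k_1+k_2)^2}.$$
Let $\mathcal A_0=\operatorname{span}\{f,v\}$ and $\mathcal S_0=P_{w^\perp}\mathcal A_0$. For $a\in\mathcal A_0$ we have $P_{\mathcal S_0}a=P_{w^\perp}a$. The angle $\theta_0$ between these spaces therefore satisfies
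$$\cos^2\theta_0=1-\|P_{\mathcal A_0}w\|^2/\|w\|^2.$$

As $\Lambda\to\infty$, $v/\|v\|$ tends to the normalized indicator of $E_3$, which is orthogonal to $f$ and $w$. Hence $\cos\theta_0\to(k_2-k_1)/(k_2+k_1)$. For large $\Lambda$, both spaces have dimension two and $\cos\theta_0>\max(\rho-\epsilon,0)$. It follows that $\mathcal A_0\oplus\mathcal S_0^\perp=L_2[0,1]$.

Let $\mathcal A$ and $\mathcal S$ be the orthogonal sums of the integer shifts of $\mathcal A_0$ and $\mathcal S_0$. They have the same angle and satisfy the direct sum condition. Since $w\perp\mathcal S$, the distinct inputs $y$ and $v$ have equal samples. □

## APPENDIX IV
## PROOF OF THEOREM 3, PART b)

We first construct a weight for which $K_d$ is not bounded below. Let $\phi=(\phi_++\phi_-)/2$. Since $\Delta\ge\frac12$, there are weights $d_\pm$ on $I_0$ whose points in $\mathcal Z$ have arguments $\pi(\phi\pm\frac14)$. Thus
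$$\int d_-\,s\cos\pi(t-\phi-\tfrac14)\,dt=\int d_+\,s\cos\pi(t-\phi+\tfrac14)\,dt=0. \tag{23}$$
On $I_n$, set $d(t)=d_-(t-n)$ if $n\ge0$, and $d(t)=d_+(t-n)$ if $n<0$.

For $0<\epsilon<\frac18$, let $f_\epsilon(t)=b_{-1/4-\epsilon}(t-\phi)$. By (10) and the Paley–Wiener theorem, $f_\epsilon\in\mathcal B$. By (11), $\|f_\epsilon\|\to\infty$ as $\epsilon\to0$. On the other hand, (11) and (23) give
$$|(K_df_\epsilon)[n]|\le C|n|^{-1/2-2\epsilon}\big(\epsilon+1/|n|\big),\qquad|n|\ge3,$$
and the other five samples are bounded. Hence $\|K_df_\epsilon\|$ stays bounded, so $K_d$ is not bounded below.

We now realize $d$ through a single distortion. By truncation and mollification, choose smooth weights $d_j$ that equal $L$ outside $[-j,j]$ and converge to $d$ almost everywhere. Take $\lambda_j\ge\max(1,\|d_j'\|_\infty)$. Choose $R_j$ so that the intervals $[R_j-j\lambda_j,R_j+j\lambda_j]$ are disjoint and tend to infinity. Define $m$ by $m(0)=0$,
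$$m'(R_j+\lambda_jt)=d_j(t)\qquad(|t|\le j),$$
and $m'=L$ elsewhere. Then $m$ is smooth, satisfies (1), and has $|m''|\le1$.

Suppose that $F$ is uniformly stable with constant $\eta$. By (2) and (3), $\|J_hf\|\ge\eta\|f\|$ for all $h,f\in\mathcal B$. Apply this to
$$h(t)=(R_j+\lambda_jt)\Big(\frac{\sin\delta t}{\delta t}\Big)^2,$$
which belongs to $\mathcal B$ for $0<\delta\le\pi/2$. Let $\delta\to0$ and then $j\to\infty$. Dominated convergence gives $\|K_df\|\ge\eta\|f\|$ for all $f\in\mathcal B$, a contradiction. □
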